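# When GRPO Survives Interference: A Sharp Threshold for Nearly Orthogonal Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-prompt convergence of Group Relative Policy Optimization (GRPO) has been analyzed under the assumption that different prompts have orthogonal features. Measured features are only nearly orthogonal, and it has not been clear how near is near enough. We settle this question for a log-linear policy with $n$ prompts, $K$ answers per prompt and independent Gaussian features in dimension $d$. Sampled GRPO has a sharp transition at $d_*=4(1-1/K)\,n\log n$. Above it, every prompt is eventually solved, from every initialization. At $d\sim\tau d_*$ with $\tau<1$, training from the base policy drives the success probability of $n^{1-\tau+o(1)}$ prompts to zero, although all prompts are jointly solvable and the feature Gram matrix tends to the identity in spectral norm. The threshold does not depend on the step size, the group size or the advantage normalization. Selecting prompts in proportion to their reward standard deviation leaves it unchanged, while selecting them in proportion to their failure probability divides it by four.

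## 1 Introduction

GRPO (Shao et al., 2024) trains a language model by drawing a group of answers to a prompt and reinforcing those that beat the group mean. All prompts share the same parameters, so an update for one prompt can harm another. A harmed prompt can correct itself only if it still produces an occasional correct answer.

Ge, Yin, Liang and Zhang (2026) explain GRPO's normalization as a step size adapted to local curvature. Their per-prompt guarantees assume exactly orthogonal representations, which they support by measuring small pairwise cosines. For the case where orthogonality fails, they propose the importance-sampling variant IS-GRPO. They note in passing that a log-linear policy need not reach the optimum, and accordingly bound only gradient norms. But the gradient of a prompt vanishes both when the prompt is solved and when its success probability tends to zero. This leaves a question:

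<p align="center"><i>How close to orthogonal must prompts be for GRPO to solve all of them?</i></p>

He, Li, Li and Jiang (2026) recently showed that solvable prompts can be lost for good. They give a sharp worst-case guarantee, which needs a margin of constant order. They also give a population law for two-answer prompts whose interactions have size $O(1/n)$ and asymptotically equal row sums. Generic nearly orthogonal features satisfy neither condition. Near our threshold the margin has order $n^{-1/2}$, and the interactions have random signs and size $(n\log n)^{-1/2}$. The absolute interactions of one prompt therefore have a diverging sum, and the outcome depends on cancellation.

Our contributions are:

- **A leave-one-out criterion.** For deterministic nearly orthonormal features, we bound the set of lost prompts using one number per prompt: its margin under the max-margin solution of the other prompts.
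- **When interference provably causes loss.** For Gaussian features, we find the critical dimension with its exact constant, and the exact exponent of the number of prompts lost below it. Both concern infinite training time.
- **What moves the threshold.** GRPO, unnormalized REINFORCE and IS-GRPO have the same threshold. A prompt-selection rule changes it through a single ratio of exponents.

**Related works.** Appendix A discusses earlier results and credits the techniques we borrow.

## 2 Preliminaries and Problem Settings

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\beta|$ for the $\ell_1$ norm of a vector, and $\hat v=v/\|v\|$. Also $x^+=\max(x,0)$, $x^-=(-x)^+$, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector.

### 2.1 Problem Setup

There are $n\ge2$ prompts, each with $K\ge2$ answers. Answer $1$ has reward one and the others have reward zero. The policy is
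$$
\pi_\theta(k\mid i)\propto\exp\big(u_{i,k}+x_{i,k}^\top\theta\big),\qquad x_{i,k},\theta\in\mathbb R^d .
$$
The deterministic base logits $u_{i,k}\in[-U,U]$ allow prompts of different difficulty, and $\theta=0$ is the base policy.

Let $p_i=\pi_\theta(1\mid i)$ and $z_i=\log\frac{p_i}{1-p_i}$. Let $X\in\mathbb R^{nK\times d}$ have rows $x_{i,k}$. Let $D_i\in\mathbb R^{(K-1)\times d}$ have rows $x_{i,1}-x_{i,k}$ for $k\ge2$, and let $D$ stack the $D_i$. The *margin* of prompt $i$ and the *max-margin solution* of a nonempty set $T\subseteq[n]$ are
$$
\mu_i(\theta)=\min_k\,[D_i\theta]_k,\qquad v_T=\arg\min\{\|\theta\|:\mu_i(\theta)\ge1\text{ for all }i\in T\}.
$$

### 2.2 GRPO and Its Variants

Fix a group size $G\ge2$, a step size $\eta>0$, normalizers $\sigma_1,\dots,\sigma_{G-1}>0$ and exponents $a,b>0$.

> **Algorithm 1 (sampled group policy gradient).** Start from $\theta_0$ and repeat:
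> 1. Select prompt $i$ with probability proportional to $p_i^{\,a-1}(1-p_i)^{b-1}$.
> 2. Draw $o_1,\dots,o_G$ independently from $\pi_\theta(\cdot\mid i)$. Let $r_g$ be their rewards and $N=\sum_g r_g$.
> 3. If $0<N<G$, update $\displaystyle\theta\leftarrow\theta+\frac\eta G\sum_{g=1}^G\frac{r_g-N/G}{\sigma_N}\,\nabla\log\pi_\theta(o_g\mid i)$.

GRPO has $a=b=1$ and $\sigma_N=\sqrt{N(G-N)}/G$. REINFORCE with the group-mean baseline has $a=b=1$ and $\sigma_N=1$. The sampled form of IS-GRPO has GRPO's normalizers and $a=b=3/2$. We set
$$
\kappa=b/a .
$$

Almost surely there are infinitely many updates. We write $\theta_m$ for the parameter after $m$ of them, and $i_m$ for the prompt updated next. The *solved set* is $T_m=\{i:p_i(\theta_m)\ge\frac12\}$, and a *flip* is a step with $T_{m+1}\ne T_m$. A prompt is *lost* if $p_i(\theta_m)\to0$. The set of lost prompts is denoted by $S$.

Positive constants $c,C$ may change from line to line. They depend only on $K,U,G,\eta,(\sigma_N),a,b$, as do the constants $c_1,C_1,C_2,\varepsilon_0$ and those implied by $\asymp$. A symbol such as $C_\rho$ allows further dependence on $\rho$.

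## 3 Theoretical Results

We first describe the long-run behavior of training, then give a deterministic criterion, and finally derive the threshold.

### 3.1 Nearly Orthogonal Representation

**Assumption 1 (Near-orthonormality).** $\|XX^\top-I\|\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le\frac14$ is a sufficiently small constant.

Under this assumption the features are linearly independent, so all prompts are jointly solvable.

**Lemma 3.1 (Few flips).** *Under Assumption 1, for every $\theta_0$, the expected number of flips is at most $Cn^2$, and $|z_i(\theta_m)|\to\infty$ almost surely for every $i$.*

Given $\zeta>0$, call an integer $M$ *quiet* if $T_m$ is constant for $\lfloor\zeta M\rfloor\le m\le C_1M$. The constant $C_1$ is fixed in Appendix C.3.

**Lemma 3.2 (Quiet periods).** *Under Assumption 1, let $0<\zeta\le c_1/\sqrt n$ and $M\ge(1+\|\theta_0\|)/\zeta$. Outside an event of probability at most $e^{C\log^2(n/\zeta)}M^{-1/3}$, if $M$ is quiet with solved set $T$, then:*

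1. *at most $2\zeta M$ of the steps $\lfloor\zeta M\rfloor\le m<M$ update an unsolved prompt;*
2. *$T\neq\emptyset$, and $\|\hat\theta_m-\hat v_T\|^2\le C\zeta\sqrt n$ for all $M/2\le m\le M$.*

**Corollary 3.1.** *Under Assumption 1, for every $\theta_0$, the following holds almost surely. The set $T=[n]\setminus S$ is nonempty, $p_i(\theta_m)\to1$ for all $i\in T$, $\hat\theta_m\to\hat v_T$, and $\mu_j(v_T)\le-\kappa$ for all $j\in S$.*

The proofs are in Appendix C.

### 3.2 Convergence Result under Near-Orthonormality

Corollary 3.1 leaves exponentially many possible lost sets to examine. We reduce this to $n$ numbers. Define the *interference* on prompt $j$ by
$$
\xi_j=-\mu_j\big(v_{[n]\setminus\{j\}}\big).
$$
It measures how far prompt $j$ is pushed down when all other prompts are raised to margin one.

**Theorem 3.1 (Leave-one-out criterion).** *Under Assumption 1, for every $\theta_0$, almost surely*
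$$
\sum_{j\in S}\big((\kappa-\xi_j)^+\big)^2\le C\varepsilon^2\sum_{j\in S}(1+\xi_j^+)^2. \tag{1}
$$
*In particular, if $\max_j\xi_j<\kappa-C_2\varepsilon$, then almost surely $p_i(\theta_m)\to1$ for every $i$.*

The proof is in Appendix D.

**Remark.** For uniform selection, where $\kappa=1$, the criterion is sharp up to the term $C_2\varepsilon$. Indeed, Theorem B.1 of He et al. (2026) implies that a prompt with $\xi_j>1$ is lost with positive probability from every initialization. Our proofs do not use this fact.

### 3.3 The Sharp Threshold for Random Features

**Theorem 3.2 (Sharp threshold).** *Fix $K,U,G,\eta,(\sigma_N),a,b$. Let the features $x_{i,k}\sim\mathcal N(0,I_d/d)$ be independent, and set*
$$
d_*=\frac{4}{\kappa^2}\Big(1-\frac1K\Big)\,n\log n .
$$
*Let $n\to\infty$ with $d/d_*\to\tau\in(0,\infty]$.*

*(a) If $\tau>1$, then with probability tending to one the features have the following property. For every $\theta_0$, almost surely $p_i(\theta_m)\to1$ for all $i\in[n]$.*

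*(b) If $\tau<1$ and $\theta_0=0$, then for every $\delta>0$, with probability tending to one over the features and the training run,*
$$
n^{1-\tau-\delta}\le|S|\le n^{1-\tau+\delta}.
$$
*The upper bound holds for every $\theta_0$.*

The proof is in Appendix E.

**Remark.** The constant arises as follows. Raising the other prompts to margin one takes squared norm about $(1-1/K)n$. Each coordinate of $D_jv_{[n]\setminus\{j\}}$ is then Gaussian with variance about $2(1-1/K)n/d$, so $\mathbb P(\xi_j>\kappa)=n^{-\tau+o(1)}$.

Two further points need proof. First, prompts that are safe individually must not fail together, which Theorem 3.1 ensures. Second, a prompt that falls behind must not be rescued at any of infinitely many later time scales. For this we show that the entire infinite sequence of directions $\hat\theta_m$ has a fine cover of polynomial size.

## 4 Consequences

**Comparison of methods.** Theorem 3.2 gives the following critical dimensions.

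| Method | Selection weight | $d_*\big/\big((1-1/K)\,n\log n\big)$ |
|---|---|---|
| REINFORCE | $1$ | $4$ |
| GRPO | $1$ | $4$ |
| IS-GRPO | $\sqrt{p(1-p)}$ | $4$ |
| Failure-weighted GRPO | $(1-p)^h$, $h>0$ | $4/(1+h)^2$ |

Normalization rescales the groups that contain both a success and a failure, but it cannot make such groups more frequent on a failing prompt. Selection by variance treats success probabilities $p$ and $1-p$ alike, so it leaves $\kappa=1$. This is consistent with stationarity guarantees for IS-GRPO, since a lost prompt has vanishing gradient.

**Pairwise cosines.** At $\theta=0$, the gradients of two different prompts have root-mean-square cosine $d^{-1/2}$. For GRPO the critical value is therefore $\big(4(1-1/K)n\log n\big)^{-1/2}$. A measured cosine should be compared with this scale, which shrinks as the training set grows.

For illustration, the asymptotic formula gives less than $0.004$ for the $4{,}695$ prompts in the GSM8K-Easy split of Ge et al. (2026). They report a mean absolute cosine of $0.088$ between GSM8K representations. This does not show that their runs lose prompts, because their model differs from ours. It shows that cosines of that size do not by themselves justify treating prompts as independent.

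## 5 Conclusion

With generic features, sampled GRPO solves every prompt when the dimension is above $4(1-1/K)n\log n$, and it permanently loses polynomially many at any fixed fraction of that value. Standard-deviation normalization and variance-based selection leave this boundary in place. Selection that favors failing prompts lowers it.

**Limitation.** We treat fixed features, a fixed number of answers, one correct answer per prompt and plain gradient steps. Nonuniform selection uses the true success probabilities. The theorems concern sampled groups and do not cover exact-gradient updates. We prove no convergence rate above the threshold and do not analyze the window $\tau=1$.

## References

- N. Ardeshir, C. Sanford and D. Hsu (2021). Support vector machines and linear regression coincide with very high-dimensional features. arXiv:2105.14084.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
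- B. Davis (1990). Reinforced random walk. *Probability Theory and Related Fields* 84.
- C. Ge, C. H. Yin, H. Liang and J. Zhang (2026). Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135.
- Y. He, K. Li, Q. Li and L. Jiang (2026). Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525.
- D. Hsu, V. Muthukumar and J. Xu (2020). On the proliferation of support vectors in high dimensions. arXiv:2009.10670.
- W. Krauth and M. Mézard (1987). Learning algorithms with optimal stability in neural networks. *Journal of Physics A* 20.
- M. Q. Lin et al. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155.
- Z. Shao et al. (2024). DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
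- J. Shen, S. Milani, A. Krishnamurthy and J. T. Ash (2026). Endogenous forgetting in RL post-training. arXiv:2611.35529.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.

## A Related Work

**Convergence and forgetting.** Ge et al. (2026) prove stationarity rates for exact-gradient GRPO and IS-GRPO. Lin et al. (2025) show that realizability does not ensure global convergence of linear softmax policy gradient in a bandit. Shen et al. (2026) document forgetting during on-policy training of language models.

**Permanent loss.** The closest work is He et al. (2026). For two-answer prompts with pairwise inner products $-s/n$, they find a transition at $s=1/2$. For one-token answers, they show that normalized margin $1/3$ is the sharp worst-case guarantee for GRPO.

Several ideas that we use appear there. They identify a ratio of two tail exponents, the analogue of $\kappa$, as the relevant feature of an update rule, and their thresholds likewise do not depend on normalization. They describe surviving sets by max-margin solutions (their Theorems B.1 and B.2), and Corollary 3.1 is a version of that description. They also use escape probabilities and exponential clocks. What we add is the quantitative control in Lemmas 3.1 and 3.2, the reduction of all lost sets to leave-one-out margins, and the threshold and loss exponent for random features.

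**Max-margin geometry.** Convergence to a max-margin direction is classical for gradient descent (Soudry et al., 2018) and for the minimum-overlap perceptron (Krauth and Mézard, 1987). Lemma C.1 adapts the perceptron argument. Hsu et al. (2020) use leave-one-out predictions to characterize when every training point is a support vector. Ardeshir et al. (2021) locate that transition at $d=2n\log n$. Our threshold has the same value when $K=2$ and $\kappa=1$, because it involves the opposite tail of the same Gaussian.

## B Update Rule and Basic Estimates

Let $\mathcal F_m$ be generated by the first $m$ updates. Let $q_i$ be the law of an answer to prompt $i$, conditioned on being wrong.

**Updates.** The advantages in a group sum to zero. Hence, with $i=i_m$,
$$
g_m:=\theta_{m+1}-\theta_m=\frac{\eta N}{G^2\sigma_N}\sum_{g:\,o_g\ne1}(x_{i,1}-x_{i,o_g})=D_i^\top\beta_m,\qquad \beta_m\ge0,\quad c\le|\beta_m|\le C .
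$$
Given $\mathcal F_m$, $i$ and $N$, the vector $\beta_m/|\beta_m|$ is the empirical law of $G-N$ independent draws from $q_i$.

**Logits.** We have $z_i=-\log\sum_{k\ge2}\exp(u_{i,k}-u_{i,1}-[D_i\theta]_k)$. As a function of $D_i\theta$, this has gradient $q_i$ and Hessian of norm at most one. Moreover,
$$
|z_i-\mu_i|\le C,\qquad q_{i,k}\le Ce^{\mu_i-[D_i\theta]_k}. \tag{2}
$$

**Rates.** We have $\mathbb P(i_m=i\mid\mathcal F_m)=\lambda_i/\Lambda$, evaluated at $\theta_m$, where $\Lambda=\sum_i\lambda_i$ and
$$
\lambda_i=p_i^{\,a-1}(1-p_i)^{b-1}\big(1-p_i^G-(1-p_i)^G\big)\asymp p_i^{\,a}(1-p_i)^b .
$$
Put $\phi(z)=\min(e^{az},e^{-bz})$. Its logarithm is Lipschitz, so
$$
\lambda_i\asymp\phi(z_i)\asymp\phi(\mu_i). \tag{3}
$$

**Gram matrix.** Let $\Gamma=DD^\top$, with blocks $\Gamma_{ij}=D_iD_j^\top$. Let $\Gamma^\circ$ be $\Gamma$ with its diagonal blocks set to zero, and let $\Gamma_0=I_n\otimes(I_{K-1}+\mathbf 1\mathbf 1^\top)$. Assumption 1 gives
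$$
(1-\varepsilon)\Gamma_0\preceq\Gamma\preceq(1+\varepsilon)\Gamma_0,\qquad\Gamma\succeq\tfrac12I,\qquad\|\Gamma^\circ\|\le2K\varepsilon . \tag{4}
$$
Rows of $D$ have norm at most $2$. Entries of $\Gamma_{ii}$ are at least $1-2\varepsilon$, and entries of $\Gamma^\circ$ have absolute value at most $2\varepsilon$. Thus $\|g_m\|\le C$, and an update on prompt $i$ satisfies
$$
c\le\Delta z_i\le C,\qquad|\Delta z_j|\le C\varepsilon\quad(j\ne i). \tag{5}
$$

Finally, set $\nu=n(K-1)/K$ and $v=D^\top\Gamma^{-1}\mathbf 1$, so that $Dv=\mathbf 1$. Since $\Gamma_0\mathbf 1=K\mathbf 1$, every nonempty $T$ satisfies
$$
\tfrac12\le\|v_T\|\le\|v\|=(\mathbf 1^\top\Gamma^{-1}\mathbf 1)^{1/2}\le\sqrt{\nu/(1-\varepsilon)}. \tag{6}
$$

## C Analysis of the Training Dynamics

### C.1 Auxiliary Lemma

**Lemma C.1.** *Let $\gamma_m\ge0$ be $\mathcal F_m$-measurable, and put*
$$
\chi_m=2\big(\langle g_m,\theta_m\rangle-\gamma_m|\beta_m|\,\|\theta_m\|\big)^++\|g_m\|^2 .
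$$
*For all $l\le m$,*
$$
\|\theta_m\|\le\|\theta_l\|+\sum_{r=l}^{m-1}\gamma_r|\beta_r|+\Big(\sum_{r=l}^{m-1}\chi_r\Big)^{1/2}. \tag{7}
$$
*For $H\ge1$, we have $\mathbb E[\chi_m\mid\mathcal F_m]\le CH$ on the event $\Lambda(\theta_m)\ge(n/H)\,e^{-b\gamma_m\|\theta_m\|}$.*

*Proof.* By definition, $\|\theta_{m+1}\|^2\le\|\theta_m\|^2+2\gamma_m|\beta_m|\,\|\theta_m\|+\chi_m$. Inequality (7) follows by induction, because for nonnegative $P,V,h,\chi$,
$$
(P+\sqrt V)^2+2h(P+\sqrt V)+\chi\le\big(P+h+\sqrt{V+\chi}\big)^2 .
$$
For the second claim, put $y=\gamma_m\|\theta_m\|$. By (2), the nonnegative variable $\langle g_m,\theta_m\rangle-|\beta_m|\mu_{i_m}(\theta_m)$ has conditional mean at most $C$. By (3),
$$
\mathbb E\big[(\mu_{i_m}-y)^+\mid\mathcal F_m\big]\le\frac C\Lambda\sum_ie^{-b\mu_i}(\mu_i-y)^+\le\frac{Cne^{-by}}{\Lambda}\le CH .
$$
Adding these bounds proves the claim. ∎

### C.2 Proof of Lemma 3.1

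Let $\Phi(z)=\int_{-\infty}^z\phi$ and $F=\sum_i\Phi(z_i)$, so that $0\le F\le Cn$. Write $\phi_i=\phi(z_i)$. For bounded $h$,
$$
|\Phi(z+h)-\Phi(z)-\phi(z)h|\le C\phi(z)h^2 .
$$
An update $D_i^\top\beta$ changes $D_j\theta$ by $\Gamma_{ji}\beta$. Using (5) for prompt $i$ and Taylor's theorem for the others gives
$$
\Delta F\ge c\phi_i+\sum_{j\ne i}\phi_j\big(q_j^\top\Gamma_{ji}\beta-C\|\Gamma_{ji}\|_F^2\big).
$$
Let $\bar\beta_i$ be the conditional mean of $\beta$ when prompt $i$ is updated. By (3) and (4),
$$
\Big|\sum_{i\ne j}(\phi_jq_j)^\top\Gamma_{ji}(\lambda_i\bar\beta_i)\Big|\le C\varepsilon\sum_i\phi_i^2 .
$$
The symmetric nonnegative matrix with entries $\|\Gamma^\circ_{ji}\|_F^2$ has row sums at most $K\|\Gamma^\circ\|^2$. Its spectral norm is therefore at most $C\varepsilon^2$. For small $\varepsilon_0$ we obtain
$$
\mathbb E[\Delta F\mid\mathcal F_m]\ge\frac c\Lambda\sum_i\phi_i^2\ge\frac cn\sum_i\phi_i^2 .
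$$
Summing over $m$ gives $\mathbb E\sum_m\sum_i\phi(z_i(\theta_m))^2\le Cn^2$. In particular, $|z_i(\theta_m)|\to\infty$ almost surely. By (5), a flip requires $|z_i|\le C$ for some $i$, so each flip contributes at least $c$ to the double sum. ∎

### C.3 Proof of Lemma 3.2

Let $W=\{\lfloor\zeta M\rfloor,\dots,M-1\}$ and $\ell=\lceil M^{1/3}\rceil$.

**Step 1: runs on an unsolved prompt.** Let $j$ be unsolved at time $m$, and let $O=(\Lambda-\lambda_j)/\lambda_j$ be the odds against updating it. Suppose that $j$ receives the next $r$ updates and remains unsolved. By (3) and (5), $\lambda_j$ is multiplied by at least $ce^{cr}$, and every other rate by at most $Ce^{C\varepsilon r}$. For small $\varepsilon_0$, the odds are then at most $Ce^{-cr}O$.

Consider the maximal run of consecutive updates on $i_m$ that starts at step $m$. Define two events, both of which require $i_m\notin T_m$:

- $R_m$: the run lasts until $i_m$ is solved or until $\ell$ updates have been made, whichever comes first.
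- $R'_m$: the run has finite length at least $\ell$, and $i_m$ is still unsolved when it ends.

Let $f_m=\mathbb P(i_m\notin T_m\mid\mathcal F_m)$. If $f_m\ge\zeta$, some unsolved prompt has $O\le n/\zeta$, and so
$$
\mathbb P(R_m\mid\mathcal F_m)\ge\prod_{r\ge0}\big(1+Ce^{-cr}n/\zeta\big)^{-1}\ge\frac1Q,\qquad Q:=e^{C\log^2(n/\zeta)} .
$$
Thus $f_m\le\zeta+Q\,\mathbb P(R_m\mid\mathcal F_m)$ in all cases. Summing over the prompt and the length of the run also gives
$$
\mathbb P(R'_m\mid\mathcal F_m)\le\sum_j\frac{\lambda_j}\Lambda\sum_{r\ge\ell}Ce^{-cr}\frac\Lambda{\lambda_j}\le Cne^{-c\ell}.
$$

**Step 2: counting updates on unsolved prompts.** For $m\le M$ we have $|z_j(\theta_m)|\le CM$. By (5), we can fix $C_1\ge1$ so that an unbroken run starting at such an $m$ solves its prompt by time $C_1M$. If $M$ is quiet, no run starting in $W$ on an unsolved prompt can solve it. In that case $R_m$ implies $R'_m$ for every $m\in W$.

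Let $Y=\sum_{m\in W}1\{i_m\notin T_m\}$, and put
$$
Z_1=Y-\sum_{m\in W}f_m,\qquad Z_2=\sum_{m\in W}\big(1_{R_m}-\mathbb P(R_m\mid\mathcal F_m)\big).
$$
If $M$ is quiet, then
$$
Y\le\zeta M+|Z_1|+Q|Z_2|+Q\sum_{m\in W}1_{R'_m}.
$$
Here $\mathbb EZ_1^2\le M$. Since $R_m\in\mathcal F_{m+\ell}$, terms of $Z_2$ at distance at least $\ell$ are orthogonal, so $\mathbb EZ_2^2\le2\ell M$. The last three terms therefore have total expectation at most $CnQM^{2/3}$. Markov's inequality gives
$$
\mathbb P(M\text{ is quiet and }Y>2\zeta M)\le CnQ\,\zeta^{-1}M^{-1/3}.
$$

**Step 3: the direction.** By the definition of $v_T$, every $\theta$ satisfies $\min_{i\in T}\mu_i(\theta)\le\|\theta\|/\|v_T\|$. Set $\gamma_m=1/\|v_{T_m}\|$ when $T_m\ne\emptyset$, and $\gamma_m=0$ otherwise. In the first case, some solved prompt has rate at least $ce^{-b\gamma_m\|\theta_m\|}$, so Lemma C.1 applies with $H=Cn$. Outside an event of probability $Cn/(\zeta^2M)$, we then have
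$$
\sum_{m\in W}\chi_m1\{T_m\ne\emptyset\}\le\zeta^2M^2 .
$$

Suppose that this holds, that $M$ is quiet with solved set $T$, and that $Y\le2\zeta M$. For small $c_1$ we have $Y<|W|$, so $T\ne\emptyset$. Fix $m\in[M/2,M]$, and put $\gamma=1/\|v_T\|$ and $A=\sum_{r=\lfloor\zeta M\rfloor}^{m-1}|\beta_r|$.

An update on $T$ satisfies $\langle\hat v_T,g_r\rangle\ge\gamma|\beta_r|$. Any other update satisfies this inequality up to an additive constant. Also $\|\theta_{\lfloor\zeta M\rfloor}\|\le C\zeta M$. Together with (7), these facts give
$$
\gamma A-C\zeta M\le\langle\hat v_T,\theta_m\rangle\le\|\theta_m\|\le\gamma A+C\zeta M .
$$
By (6), $\gamma A\ge cM/\sqrt n$. Hence $\langle\hat v_T,\hat\theta_m\rangle\ge1-C\zeta\sqrt n$ for small $c_1$. The two exceptional probabilities sum to at most the stated bound. ∎

### C.4 Proof of Corollary 3.1

By Lemma 3.1, $T_m$ is eventually equal to a set $T$, the success probabilities tend to one on $T$ and to zero elsewhere, and $\|\theta_m\|\to\infty$. For each $\zeta$, all large $M$ are quiet. Apply Lemma 3.2 and the Borel–Cantelli lemma along $M=2^k$, for each $\zeta$ in a sequence tending to zero. It follows that $T\ne\emptyset$ and $\hat\theta_m\to\hat v_T$. It also follows that the fraction of the first $2^k$ updates spent on unsolved prompts tends to zero.

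Put $L_m=\|\theta_m\|/\|v_T\|$, so that $\mu_i(\theta_m)=(\mu_i(v_T)+o(1))L_m$. By (3), the solved prompts have total rate at most $e^{-(b-o(1))L_m}$. A lost prompt $j$ has rate $e^{(a\mu_j(v_T)+o(1))L_m}$.

If $\mu_j(v_T)>-b/a$, then $f_m\to1$. By the strong law for bounded martingale differences, the fraction of updates on unsolved prompts would tend to one. This is a contradiction. ∎

## D Analysis of the Leave-One-Out Criterion

### D.1 Auxiliary Lemma

**Lemma D.1.** *Under Assumption 1, every partition $[n]=S\sqcup T$ with $T\ne\emptyset$ satisfies*
$$
\sum_{j\in S}\big(\mu_j(v_T)+\xi_j\big)^2\le C\varepsilon^2\sum_{j\in S}(1+\xi_j^+)^2 .
$$

*Proof.* Let $\alpha$ minimize $\frac12\alpha^\top\Gamma\alpha-\mathbf 1^\top\alpha$ over $\alpha\ge0$. Let $\alpha'$ minimize the same function over nonnegative vectors supported on the blocks in $T$. By duality, $v_T=D^\top\alpha'$.

Split $\alpha=\alpha_T+\alpha_S$ by support, and put $\Delta=\alpha'-\alpha_T$. Optimality of $\alpha'$ and of $\alpha$ gives
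$$
\langle\Gamma\alpha'-\mathbf 1,-\Delta\rangle\ge0,\qquad\langle\Gamma\alpha-\mathbf 1,\Delta\rangle\ge0 .
$$
Adding these yields $\Delta^\top\Gamma\Delta\le\Delta^\top\Gamma^\circ\alpha_S$. By (4), $\|\Delta\|\le C\varepsilon\|\alpha_S\|$, and so $\|\alpha'-\alpha\|\le2\|\alpha_S\|$.

Let $y=\Gamma^\circ\alpha$, with blocks $y_j$. For $j\in S$ we have $D_jv_T=(\Gamma^\circ\alpha')_j$. Therefore
$$
\sum_{j\in S}\|D_jv_T-y_j\|^2\le C\varepsilon^2\sum_{j\in S}\|\alpha_j\|^2. \tag{8}
$$
The vector $y$ does not depend on the partition. The case $S=\{j\}$ thus gives
$$
\|D_jv_{[n]\setminus\{j\}}-y_j\|\le C\varepsilon\|\alpha_j\|. \tag{9}
$$
By complementary slackness and (9),
$$
\tfrac12\|\alpha_j\|^2\le\alpha_j^\top\Gamma_{jj}\alpha_j=\alpha_j^\top(\mathbf 1-y_j)\le\sqrt K\,\|\alpha_j\|\big(1+\xi_j^++C\varepsilon\|\alpha_j\|\big).
$$
For small $\varepsilon_0$, this implies $\|\alpha_j\|\le C(1+\xi_j^+)$. Now combine (8) and (9), using that the minimum coordinate is a 1-Lipschitz function. ∎

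### D.2 Proof of Theorem 3.1

By Corollary 3.1, each lost prompt satisfies $\mu_j(v_T)+\xi_j\le-(\kappa-\xi_j)$. Lemma D.1 now gives (1).

Suppose that $\max_j\xi_j<\kappa-C_2\varepsilon$ and $S\ne\emptyset$. The left side of (1) then exceeds $C_2^2\varepsilon^2|S|$, while the right side is at most $C(1+\kappa)^2\varepsilon^2|S|$. This is impossible for large $C_2$. ∎

## E Analysis of Random Features

### E.1 Auxiliary Lemmas

In both lemmas the features are deterministic and satisfy Assumption 1, and $\theta_0=0$. Put $s_m=\|\theta_m\|/\sqrt\nu$, and let $\bar\omega$ be the unit vector along $D^\top\mathbf 1$.

**Lemma E.1 (Alignment).** *Let $\rho\in(0,1)$, and let $\varepsilon$ be sufficiently small in terms of $\rho$.*

*(a) For all $m$, we have $s_m\ge cm/n$ and $\Lambda(\theta_m)\ge ne^{-b(1+\rho)s_m}/C_\rho$.*

*(b) For every integer $R\ge1$, with probability at least $1-C_\rho/R$,*
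$$
s_m\le CR\quad\text{for all }m\le Rn,\qquad\|\hat\theta_m-\bar\omega\|^2\le C\rho\quad\text{for all }m\ge Rn .
$$

*Proof.* (a) Write $\theta_m=D^\top\alpha$ with $\alpha\ge0$ and $|\alpha|=A_m:=\sum_{r<m}|\beta_r|\asymp m$. Then $\langle v,\theta_m\rangle=A_m$, and (6) gives
$$
\|\theta_m\|\ge cm/\sqrt n. \tag{10}
$$
This is the first claim. It holds for all $\varepsilon\le\varepsilon_0$.

The second claim is immediate for $m=0$, so let $m\ge1$. Let $y$ have blocks $\mu_i^+\mathbf 1/(K-1)$. Then
$$
\sum_i(\mu_i^+)^2\le y^\top D\theta_m\le\|D^\top y\|\,\|\theta_m\|,\qquad\|D^\top y\|^2\le\frac{(1+\varepsilon)K}{K-1}\sum_i(\mu_i^+)^2 .
$$
Hence $\sum_i(\mu_i^+)^2\le(1+\varepsilon)ns_m^2$. For $\varepsilon\le\rho$, at least $\rho n/2$ prompts therefore have $\mu_i\le(1+\rho)s_m$.

Since $\Gamma_{ii}\alpha_i\ge0$ coordinatewise, we also have
$$
\sum_i(\mu_i^-)^2\le\|\Gamma^\circ\alpha\|^2\le C\varepsilon^2ns_m^2 .
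$$
For small $\varepsilon$, at most $\rho n/4$ prompts have $\mu_i<-\kappa s_m$. So at least $\rho n/4$ prompts have margin in $[-\kappa s_m,(1+\rho)s_m]$. By (3), each has rate at least $ce^{-b(1+\rho)s_m}$.

(b) Apply Lemma C.1 with $\gamma_m=(1+\rho)/\sqrt\nu$ and $H=C_\rho$. For $M=2^kRn$, Markov's inequality gives
$$
\mathbb P\Big(\sum_{r<2M}\chi_r>\rho^2M^2/n\Big)\le C_\rho2^{-k}/R .
$$
Take a union bound over $k\ge0$. With probability at least $1-C_\rho/R$, inequality (7) then yields
$$
\|\theta_m\|\le\frac{(1+\rho)A_m}{\sqrt\nu}+\frac{\rho\max(m,Rn)}{\sqrt n}\qquad\text{for all }m .
$$
For $m\le Rn$ this gives $s_m\le CR$. For $m\ge Rn$ it gives $\|\theta_m\|\le(1+C\rho)A_m/\sqrt\nu$. Together with $\langle v,\theta_m\rangle=A_m$ and (6), this implies $\langle\hat v,\hat\theta_m\rangle\ge1-C\rho$.

Finally, $v-D^\top\mathbf 1/K=D^\top(\Gamma^{-1}-\Gamma_0^{-1})\mathbf 1$ has norm at most $C\varepsilon\sqrt n$, while $\|D^\top\mathbf 1\|\ge c\sqrt n$. Thus $\|\hat v-\bar\omega\|\le C\varepsilon$. ∎

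**Lemma E.2 (Covering the whole trajectory).** *For large $n$, with probability at least $1-C/n$, the set $\{\hat\theta_m:m\ge1\}$ is covered by $n^5$ sets of diameter at most $1/n$.*

*Proof.* By (10), $\|\hat\theta_{m+1}-\hat\theta_m\|\le C\sqrt n/m$. On a dyadic block $M/2\le m\le M$, the directions therefore trace a path of length at most $C\sqrt n$. This path is covered by $Cn^{3/2}$ sets of diameter $1/n$.

Take $\zeta=n^{-3}$. For large $n$, the exceptional probabilities in Lemma 3.2 sum to at most $1/n$ over dyadic $M\ge e^{\log^3n}$. By Lemma 3.1, there are at most $n^3$ flips, except with probability $C/n$. Work outside these events.

Each flip prevents at most $C\log n$ dyadic values of $M$ from being quiet. Hence at most $Cn^3\log n$ blocks either are not quiet or have $M<e^{\log^3n}$. These blocks need at most $Cn^{9/2}\log n$ sets in total.

On every other block, the direction is within $Cn^{-5/4}\le1/(2n)$ of $\hat v_T$, where $T$ is one of the at most $n^3+1$ solved sets ever visited. These blocks need at most $n^3+1$ further sets. ∎

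### E.2 Proof of Theorem 3.2: Upper Bounds

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). If an $L\times d$ matrix with $L\le d$ has independent $\mathcal N(0,1/d)$ entries, then all its singular values lie within $\sqrt{L/d}+t$ of $1$ with probability at least $1-2e^{-dt^2/2}$.

For large $n$, Assumption 1 therefore holds with $\varepsilon_n=5\sqrt{nK/d}\to0$, except with probability $2e^{-n}$. The same is true after removing a prompt.

Condition on the features of all prompts other than $j$. Each coordinate of $D_jv_{[n]\setminus\{j\}}$ is then centered Gaussian with variance $2\|v_{[n]\setminus\{j\}}\|^2/d$. By (6) and the identity $d_*=4\nu\kappa^{-2}\log n$, for every $x>0$,
$$
\mathbb P(\xi_j>x\kappa)\le K\,n^{-(1-\varepsilon_n)x^2d/d_*}+2e^{-n}. \tag{11}
$$

If $\tau>1$, choose $x<1$ with $\tau x^2>1$. A union bound gives $\max_j\xi_j\le x\kappa$ with probability tending to one. Theorem 3.1 then proves part (a).

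If $\tau<1$, fix $x\in(0,1)$ and let $B=\{j:\xi_j>x\kappa\}$. By (11), with probability tending to one,
$$
\max_j\xi_j\le2\kappa/\sqrt\tau,\qquad|B|\le n^{1-\tau x^2+\delta/2}.
$$
On this event, (1) gives $(1-x)^2\kappa^2|S\setminus B|\le C_\tau\varepsilon_n^2|S|$ almost surely, for every $\theta_0$. Hence $|S|\le2|B|$ for large $n$. Taking $x$ close to $1$ proves the upper bound in part (b). ∎

### E.3 Proof of Theorem 3.2: Lower Bound

Fix $\delta>0$ with $\tau(1+4\delta)^2<1$. We show that $|S|\ge n^{1-\tau(1+4\delta)^2-o(1)}$ with probability tending to one. This suffices because $\delta$ can be arbitrarily small.

**Step 1: a coupling.** We use the standard exponential-clock embedding (see Davis, 1990). Give each prompt $i$ independent unit exponentials $e_{i,1},e_{i,2},\dots$ and its own random seeds for drawing groups conditioned on $0<N<G$. Its $r$-th update occurs when the time integral of $\lambda_i$ reaches $e_{i,1}+\dots+e_{i,r}$. The rates are bounded, and the jump chain of this process has the law of $(\theta_m)$.

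For a prompt $j$, let $\theta'(t)$ be the process built from the same clocks and seeds with $j$ removed. The two processes agree until the first update of $j$. They therefore agree forever if
$$
I_j:=\int_0^\infty\lambda_j(\theta'(t))\,dt<e_{j,1}. \tag{12}
$$

**Step 2: candidates.** Let $J$ consist of the first $\lfloor n/\log n\rfloor$ prompts, and let $\omega$ be the unit vector along $\sum_{i\notin J}D_i^\top\mathbf 1$. Put $n'=n-1$, $\nu'=n'(K-1)/K$ and $y_j=x_{j,1}-x_{j,2}$. Call $j\in J$ a *candidate* if
$$
\sqrt{\nu'}\,\langle y_j,\omega\rangle\le-\kappa(1+4\delta)\qquad\text{and}\qquad e_{j,1}>\sqrt{\log n}.
$$
Given $\omega$, the variables $\langle y_j,\omega\rangle$, $j\in J$, are independent $\mathcal N(0,2/d)$. The number of candidates is therefore binomial with parameters $|J|$ and
$$
P_n=n^{-\tau(1+4\delta)^2+o(1)}.
$$
Its mean diverges, so it is at least $|J|P_n/2$ with probability tending to one. It remains to prove that, uniformly in $j\in J$,
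$$
\mathbb P(j\notin S\mid j\text{ is a candidate})\to0. \tag{13}
$$
Indeed, Markov's inequality then shows that, with probability tending to one, at most $|J|P_n/4$ candidates are not lost.

**Step 3: a candidate stays behind at all late times.** Fix $j\in J$. Let $\mathcal G$ be generated by the features, clocks and seeds of the other prompts. It determines $\omega$ and $\theta'$. Let $y^\perp$ be the component of $y_j$ orthogonal to $\omega$.

Given $\mathcal G$, the variables $\langle y_j,\omega\rangle$, $y^\perp$ and $e_{j,1}$ are independent, and $j$ is a candidate with the constant probability $P_n$. Conditioning on candidacy thus leaves the joint law of $y^\perp$ and the $\mathcal G$-measurable variables unchanged. We work under this conditioning from now on.

Fix an integer $R$ and a number $\rho\in(0,\min(\delta,1))$, to be chosen small in terms of $\delta$ and $\tau$. Let $(\theta'_m)$ be the jump chain of $\theta'$, and put $s_m=\|\theta'_m\|/\sqrt{\nu'}$. Let $\mathcal E$ be the event that the other $n'$ prompts satisfy Assumption 1 with $\varepsilon_n$ and that $(\theta'_m)$ satisfies the conclusions of Lemmas E.1 and E.2. Then
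$$
\mathbb P(\mathcal E)\ge1-C_\rho/R-o(1).
$$

On $\mathcal E$ we have $\|\sum_{i\in J\setminus\{j\}}D_i^\top\mathbf 1\|\le C\sqrt{|J|}=o(\sqrt n)$. For large $n$, Lemma E.1(b) therefore gives
$$
\|\hat\theta'_m-\omega\|^2\le C\rho\qquad\text{for all }m\ge Rn'.
$$
By Lemma E.2, these directions contain a $\mathcal G$-measurable $(1/n')$-net of size at most $n^5$, obtained by greedy selection. Given $\mathcal G$, for each net point $\psi$ the variable $\langle y^\perp,\psi\rangle$ is centered Gaussian with variance at most $C\rho/d$. Thus, for small $\rho$,
$$
\mathbb P\big(\sqrt{\nu'}\,\langle y^\perp,\psi\rangle>\kappa\delta\;\big|\;\mathcal G\big)\le\exp\Big(-\frac{c\,\delta^2d}{\rho n}\Big)\le n^{-6}.
$$
Also $\|y^\perp\|\le2$ with probability $1-o(1)$. In that case, replacing a direction by its net point changes $\sqrt{\nu'}\langle y^\perp,\cdot\rangle$ by $O(n^{-1/2})$.

Consequently, on $\mathcal E$ and outside an event of probability $o(1)$, every $m\ge Rn'$ satisfies
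$$
\mu_j(\theta'_m)\le\langle y_j,\theta'_m\rangle\le-\kappa s_m\big[(1+4\delta)(1-C\rho)-\delta-o(1)\big]\le-\kappa(1+2\delta)s_m, \tag{14}
$$
provided that $\rho$ is small and $n$ is large.

**Step 4: its clock never rings.** Let $t_m$ be the holding time of $\theta'$ at $\theta'_m$. If (14) holds, then (3) gives
$$
I_j\le\bar I:=C\sum_{m<Rn'}t_m+C\sum_{m\ge Rn'}e^{-b(1+2\delta)s_m}\,t_m .
$$
The event $\mathcal E$ depends only on the features of the other prompts and on the jump chain. Given these, $t_m$ is exponential, with mean equal to the reciprocal of the total rate of the other prompts. On $\mathcal E$, Lemma E.1(a) bounds this mean by $C_\rho e^{b(1+\rho)s_m}/n$.

We have $\rho\le\delta$, $s_m\le CR$ for $m\le Rn'$, and $s_m\ge cm/n$. It follows that
$$
\mathbb E[\bar I\,1_{\mathcal E}]\le C_\rho Re^{CR}+\frac{C_\rho}n\sum_{m\ge0}e^{-c\delta m/n}\le C_{\rho,R,\delta}.
$$
This bound does not depend on $n$, so $\mathbb P\big(\mathcal E\cap\{\bar I\ge\sqrt{\log n}\}\big)\to0$.

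Hence (12) and (14) both hold with conditional probability at least $1-C_\rho/R-o(1)$. When they do, the full process equals $\theta'$ forever and $\mu_j(\theta_m)\to-\infty$, so prompt $j$ is lost. Letting $n\to\infty$ and then $R\to\infty$ proves (13). ∎
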